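# Do Degree Requirements Conflict? Majorization and Linking for Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** One minimum spanning tree (MST) of a graph may have the least maximum degree, another the least sum of squared degrees, and a third may meet given lower bounds on the degrees. We ask whether degree requirements that can be met separately can also be met together.

We show that every connected weighted graph has an MST in which, for all $k$ at once, the average of the $k$ largest degrees is within one of its minimum over all MSTs. Subtracting one from each of its degrees therefore gives a vector that is no larger, in any symmetric norm, than the degree vector of any MST. No constant below one suffices. When all costs are equal, we find such a tree in polynomial time. For arbitrary costs, we find in polynomial time an MST that is within two for all $k$ and within one in maximum degree.

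We also prove a linking theorem for lower and upper degree bounds $A\le B$. Given a spanning tree that meets $A$ and another that meets $B$, we compute one that meets both to within one. Its extra cost over an MST is at most the sum of their extra costs. Neither unit of error can be removed.

Finally, we show that witnesses which count the edges at a set of nodes certify the minimum degree of an MST to within two, but not to within one.

**Keywords** Minimum spanning trees · Degree bounds · Majorization · Augmenting paths · Approximation algorithms

## 1 Introduction

The MDMST problem asks for an MST whose maximum degree is as small as possible. It contains the Hamiltonian path problem, and Singh and Lau [18] solve it with an additive error of one. Their guarantee concerns only the largest degree. If one node is forced to have high degree, the guarantee allows many other nodes to have the same degree without need.

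Chaudhuri, Rao, Riesenfeld and Talwar [3] approach the problem with augmenting paths, and they enforce lower bounds on the degrees as well as upper bounds. Two features of their analysis suggest the question that we study.

First, they measure progress on the upper bounds $B$ by the potential $\sum_v (2n)^{\deg(v)-B_v}$. This potential depends on the whole degree sequence, yet they use it only to bound the running time. A tree that minimizes it accepts any loss at the lower degrees for a single unit at the top. How large can that loss be?

Second, their algorithms end with two witnesses, one about the upper bounds alone and one about the lower bounds alone. Can the two kinds of bound be feasible separately and yet be far from feasible together?

In both cases we are asking whether degree requirements that different trees can meet can be met by one tree. We show that in both cases the price is an additive error of one, and that this is tight. To our knowledge, neither case has been studied for spanning trees with constraints on all nodes.

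### 1.1 Previous Techniques

The algorithms of [3] are guided by an analogy with load balancing in bipartite graphs, where both questions have exact answers. A single assignment minimizes every $\ell_p$ norm of the loads [11]. Upper and lower bounds that are separately feasible are jointly feasible, a *linking property* that goes back to Mendelsohn and Dulmage [14]. Both facts extend to the integer bases of any polymatroid [6, 7, 19]. Approximate majorization is a standard way to handle many objectives at once when no exact answer exists [9].

The degree vectors of spanning trees do not have this structure, because a swap can change four degrees. The structure returns if degrees are constrained only on a stable set. For that case Frank [6, Theorem 9.1.16] characterizes feasibility by separate conditions on the upper and lower bounds, and Brause et al. [2] treat costs.

Goemans [10] showed how to recover matroid structure in general graphs. He orients the sparse support of an extreme solution of a linear program, and charges each edge to only one of its ends. We borrow this idea.

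### 1.2 Our Results and Techniques

We apply Goemans' idea to the union of two spanning trees, both oriented away from the same root. For every tree in the union, the out-degree of a node determines its degree to within one. For the two original trees it determines the degree exactly.

This is enough to reconcile two requirements. In Sect. 6 we combine it with a Lagrangean argument to obtain the linking theorem with costs (Theorem 12).

To be nearly optimal in every norm, a tree must meet one requirement for each degree threshold. Merging the corresponding trees one after another could lose a unit at every merge. Our main step, in Sect. 4, is a merge that never raises the degree of an overloaded node. It forbids one arc at each such node. Each forbidden arc costs at most one unit of total overload, and the node's allowance of one pays for it exactly. It follows that every minimizer of the potential above is within one of optimal for all $k$ (Theorem 6). There is also a single MST that is within two for both the largest and the smallest deviations from given target degrees (Theorem 13).

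Minimizing the potential is NP-hard, so Theorem 6 is an existence theorem. In Sect. 5 we obtain, in polynomial time, error two for all $k$ together with the Singh–Lau error of one for $k=1$ (Theorem 8). For equal costs we obtain error one for all $k$ (Theorem 10), using the procedure of Fürer and Raghavachari [8]. We do not know whether error one can be reached in polynomial time for arbitrary costs. The witnesses of [8] cannot certify it, since for MSTs their worst-case error is exactly two (Theorems 11 and 16).

The Appendix contains all the tightness examples.

### 1.3 Recent Work

After [3], the guarantee on the maximum degree was improved in [4, 16, 10] and then made optimal in [18]. More recent work improves running times: for equal costs, Bhattacharya et al. [1] reach additive error one in time $m\,n^{1/2+o(1)}$. These results concern the maximum degree or a single prescribed system of bounds. Makarychev and Sviridenko [12] give a multiplicative approximation for one fixed $\ell_p$ norm of weighted degrees.

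The two-sided theorems of [10, 18] assume that one fractional tree meets the upper and lower bounds together. Our linking theorem does not need this assumption, and the examples of Theorem 15 do not satisfy it.

## 2 Balanced Minimum Spanning Trees

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes, $m$ edges and edge costs $c$. We regard $\deg_T$ as a vector indexed by $V$. Inequalities, maxima and the addition of a scalar act on each coordinate. We write $x(W)=\sum_{v\in W}x_v$ and $t^+=\max(t,0)$, and we let $\mathrm{top}_k(x)$ be the sum of the $k$ largest entries of $x$.

Fix target degrees $B\in\mathbb Z^V$. An MST $T$ is *$\alpha$-balanced* if

$$\mathrm{top}_k(\deg_T-B)\le \mathrm{top}_k(\deg_{T'}-B)+\alpha k$$

for every MST $T'$ and every $k\in\{1,\dots,n\}$. The choice $B=0$ compares the degrees themselves.

**Balanced MST Problem** Given $G$, $c$ and $B$, find an $\alpha$-balanced MST with $\alpha$ small.

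The definition says that $\deg_T-B-\alpha$ is weakly majorized by $\deg_{T'}-B$. By standard properties of majorization [13], it implies

$$\sum_v f(\deg_T(v)-B_v-\alpha)\le\sum_v f(\deg_{T'}(v)-B_v)$$

for every nondecreasing convex function $f$. For $B=0$ and $\alpha=1$, it also implies $\|\deg_T-1\|\le\|\deg_{T'}\|$ for every norm that is invariant under permutations and sign changes.

We establish balance one threshold at a time. For $b\in\mathbb Z^V$, the *excess* of $T$ over $b$ is

$$\mathrm{ex}_b(T)=\sum_v(\deg_T(v)-b_v)^+ .$$

Let $\mathrm{ex}^*_b$ be its minimum over all MSTs, and let $\Theta=\{j-B_v: v\in V,\ 1\le j\le n\}$.

**Lemma 1** *Let $\alpha\ge0$ be an integer. If an MST $T$ satisfies $\mathrm{ex}_{B+\theta+\alpha}(T)\le \mathrm{ex}^*_{B+\theta}$ for all $\theta\in\Theta$, then $T$ is $\alpha$-balanced.*

*Proof* For every vector $x$ and every number $\theta$,

$$\mathrm{top}_k(x)\le k\theta+\sum_v(x_v-\theta)^+, \tag{1}$$

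with equality when $\theta$ is the $k$th largest entry of $x$. Given $T'$ and $k$, let $\theta\in\Theta$ be the $k$th largest entry of $\deg_{T'}-B$. Then

$$\begin{aligned}\mathrm{top}_k(\deg_T-B)&\le k(\theta+\alpha)+\mathrm{ex}_{B+\theta+\alpha}(T)\\&\le \alpha k+k\theta+\mathrm{ex}_{B+\theta}(T')=\alpha k+\mathrm{top}_k(\deg_{T'}-B).\qquad\square\end{aligned}$$

A *fractional spanning tree* is a convex combination of spanning trees. We use the following result in Sect. 5.

**Theorem 2** ([18]) *Suppose that some fractional spanning tree $\tau$ satisfies $\deg_\tau\le b$, where $b$ is integral. Then one can find in polynomial time a spanning tree $T$ with $\deg_T\le b+1$ whose cost is at most that of every such $\tau$.*

## 3 Algorithmic Preliminaries

### 3.1 The Union of Two Trees

Let $T$ and $T'$ be spanning trees, and orient both away from a node $r$. Let $D$ be the disjoint union of their arc sets, so that a common edge appears twice. Every node $v\ne r$ is entered by exactly two arcs, $e_v\in T$ and $e'_v\in T'$, and $r$ is entered by none.

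For $S\subseteq D$, let $\deg_S(v)$ count the arcs of $S$ incident on $v$, and let $\mathrm{out}_S(v)$ count those with tail $v$. The *load* vector $q_S$ is defined by

$$q_S(r)=\mathrm{out}_S(r),\qquad q_S(v)=\mathrm{out}_S(v)+1\quad(v\neq r).$$

**Lemma 3** *We have $q_T=\deg_T$ and $q_{T'}=\deg_{T'}$. For every $S\subseteq D$ and $v\in V$, we have $|\deg_S(v)-q_S(v)|\le1$. If $v=r$ or $e'_v\notin S$, then $\deg_S(v)\le q_S(v)$.*

*Proof* At $r$ the degree equals the load. At any other node, $\deg_S(v)=q_S(v)-1+|S\cap\{e_v,e'_v\}|$. □

The MSTs of $G$ are the bases of a matroid on $E$. When $T$ and $T'$ are MSTs, we restrict this matroid to their edges and make the two copies of each common edge parallel. We call the result the *MST matroid on $D$*. Its bases are the MSTs formed from arcs of $D$.

### 3.2 Swaps and Augmenting Paths

Let $M$ be a matroid on a subset of $D$, let $S$ be a base, and let $b\in\mathbb Z^V$. The *overload* of $S$ is

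$$\Psi_b(S)=\sum_v(q_S(v)-b_v)^+ .$$

A *swap* is a pair $(e,f)$ with $e\in S$ and $f\notin S$ such that $S-e+f$ is a base. For each swap we draw a *link* from the tail of $e$ to the tail of $f$. An *augmenting path* is a path of links from a node with $q_S>b$ to a node with $q_S<b$. The next lemma is the usual matroid intersection argument.

**Lemma 4** (a) *Executing one swap for each link of a shortest augmenting path produces a base. The load of the first node falls by one, the load of the last node rises by one, and no other load changes.*

(b) *If there is no augmenting path, then $S$ minimizes $\Psi_b$ over all bases of $M$.*

*Proof* (a) Let the path be $x_0,\dots,x_k$, with swaps $(g_i,f_i)$, where $g_i$ has tail $x_{i-1}$ and $f_i$ has tail $x_i$. For $j>i$ the pair $(g_i,f_j)$ is not a swap, since it would shorten the path. Hence there is exactly one way to match $\{g_1,\dots,g_k\}$ with $\{f_1,\dots,f_k\}$ by swaps. Exchanging two sets that have a unique such matching produces a base [17, Theorem 39.13]. The changes in load cancel at the interior nodes.

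(b) Let $W$ consist of the nodes with $q_S>b$ and all nodes reachable from them by links. Then $q_S\ge b$ on $W$. Give weight one to the arcs with tail in $W$, and weight zero to the others. No swap lowers the weight of $S$, so $S$ is a base of minimum weight. Every base $S'$ therefore satisfies

$$\Psi_b(S')\ge q_{S'}(W)-b(W)\ge q_S(W)-b(W)=\Psi_b(S).\qquad\square$$

## 4 Balanced MSTs: An Additive Error of One

### 4.1 The Deflate Algorithm

The Deflate algorithm receives a current tree $T$, a second tree $T'$, and bounds $b$. Its aim is to acquire the small excess of $T'$ without harming any node at which $T$ already exceeds $b$.

By Lemma 3, the degree of $v$ can exceed its load only if $e'_v$ is used. The algorithm therefore forbids $e'_v$ for as long as $v$ is overloaded, and releases it afterwards. Figure 1 gives the details. The matroid $M$ is the MST matroid on $D$ unless we say otherwise.

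```
Algorithm Deflate(T, T', b)

  Form D from T and T'. Set S = T.
  repeat
    H = { v : q_S(v) > b_v }.
    R = { e'_v : v in H, v ≠ r }.
    if S has an augmenting path in the matroid M \ R
      then execute the swaps of a shortest one
      else output S and stop.
```

**Fig. 1** Pseudo-code for Deflate

**Lemma 5** *Let $M$ be any matroid on $D$ in which $T$ and $T'$ are bases, and let $b\in\mathbb Z^V$. After at most $n-1$ augmentations,* Deflate *outputs a base $S$ such that*

(a) $\deg_S\le\max(\deg_T,\,b+1)$, *and*

(b) $\mathrm{ex}_{b+1}(S)\le\mathrm{ex}_b(T')$.

*Proof* By Lemma 4(a), an augmentation lowers the load of one node of $H$. The only load that it raises was below its bound. Thus $H$ and $R$ can only shrink, and the load of a node never rises while the node is in $H$.

Initially $S=T$ avoids $R$. Each augmentation stays within $M\setminus R$, so $S$ avoids $R$ throughout and is a base of $M\setminus R$. The number of arcs of $S$ with tail in $H$ falls at every step, so there are at most $n-1$ steps.

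Now let $S$, $H$ and $R$ have their final values. Lemma 3 gives

$$\deg_S(v)\le q_S(v)\le\deg_T(v)\quad(v\in H),\qquad \deg_S(v)\le q_S(v)+1\le b_v+1\quad(v\notin H).$$

This proves (a). Since $q_S\ge b+1$ on $H$, it also shows that

$$\mathrm{ex}_{b+1}(S)\le\sum_{v\in H}(q_S(v)-b_v-1)=\Psi_b(S)-|H|. \tag{2}$$

The set $T'\setminus R$ is independent. Adding $|R|$ suitable arcs of $S$ extends it to a base $S'$ of $M\setminus R$. Deleting an arc does not raise $\Psi_b$, and adding an arc raises it by at most one. Since $S$ has no augmenting path in $M\setminus R$, Lemma 4(b) yields

$$\Psi_b(S)\le\Psi_b(S')\le\Psi_b(T')+|R|\le\mathrm{ex}_b(T')+|H|. \tag{3}$$

Combining (2) and (3) proves (b). □

### 4.2 Minimizing the Potential

Let

$$\phi(T)=\sum_v(2n)^{\deg_T(v)-B_v}.$$

This is the part of the potential of [3, Sect. 5] that concerns upper bounds. An MST minimizes $\phi$ exactly when its vector $\deg_T-B$, sorted in decreasing order, is lexicographically least.

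**Theorem 6** *For all $G$, $c$ and $B$, every MST that minimizes $\phi$ is 1-balanced.*

*Proof* Let $T$ minimize $\phi$. Fix an integer $\theta$, put $b=B+\theta$, and let $T'$ attain $\mathrm{ex}^*_b$. By Lemma 1, it suffices to show that $\mathrm{ex}_{b+1}(T)\le\mathrm{ex}_b(T')$.

Suppose not, and let $S$ be the output of Deflate$(T,T',b)$. By Lemma 5(b), $\mathrm{ex}_{b+1}(S)<\mathrm{ex}_{b+1}(T)$. Hence some node $u$ with $\deg_T(u)\ge b_u+2$ has smaller degree in $S$. Its term in $\phi$ falls by at least $(2n-1)(2n)^{\theta+1}$.

By Lemma 5(a), any node $v$ whose degree rises has $\deg_S(v)\le b_v+1$. The terms of these nodes rise by at most $(n-1)(2n)^{\theta+1}$ in total. Thus $S$ is an MST with $\phi(S)<\phi(T)$, a contradiction. □

## 5 Balanced MSTs: Polynomial Time Algorithms

### 5.1 The Balance Algorithm

Deflate runs in polynomial time, but computing a tree that attains $\mathrm{ex}^*_b$ is NP-hard. We use an approximate one instead.

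**Lemma 7** *Given $b\in\mathbb Z^V$, one can find in polynomial time an MST $T$ with $\mathrm{ex}_{b+1}(T)\le\mathrm{ex}^*_b$.*

*Proof* All degrees are at least one, so replacing a negative $b_v$ by zero lowers both sides by the same amount. We may therefore assume that $b\ge0$. Then $\mathrm{ex}^*_b<K$, where $K=2n$.

Number the distinct costs $1,2,\dots$ in increasing order, and replace each cost by $K$ times its number. This does not change the set of MSTs. Add a node $z$, joined to one node $r\in V$ at cost $K$. For each $v\in V$, add $n$ *token* nodes, each joined to $v$ at cost $K(m+1)$ and to $z$ at cost $K(m+1)+1$. Give $v$ the degree bound $b_v+n$, or $b_v+n+1$ if $v=r$. Leave the new nodes unconstrained.

Let $\bar c$ be the cost function without the terms $+1$, and let $C$ be the cost of an MST under $\bar c$. The MSTs under $\bar c$ consist of an MST of $G$, the edge $zr$, and one edge at each token. Every other spanning tree costs at least $C+K$.

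Take an MST $T^*$ of $G$ that attains $\mathrm{ex}^*_b$, together with $zr$. For each $v$, attach $(\deg_{T^*}(v)-b_v)^+$ of its tokens to $z$ and the rest to $v$. The resulting tree meets the bounds and costs $C+\mathrm{ex}^*_b<C+K$.

The tree returned by Theorem 2 therefore restricts to an MST $T$ of $G$, has one edge at each token, and attaches at most $\mathrm{ex}^*_b$ tokens to $z$. Suppose that $t_v$ of these belong to $v$. Then $\deg_T(v)+n-t_v\le b_v+n+1$, so $(\deg_T(v)-b_v-1)^+\le t_v$. Summing over $v$ completes the proof. □

The Balance algorithm (Fig. 2) merges these trees, beginning with the highest threshold that matters.

```
Algorithm Balance(G, c, B)

  for each θ in Θ
    Let T_θ be the tree of Lemma 7 for b = B + θ.
  Let θ* be the least θ in Θ such that T_θ has degrees at most B + θ + 1.
  Set T = T_θ*.
  for each θ < θ* in Θ, in decreasing order
    T = Deflate(T, T_θ, B + θ + 1).
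  Output T.
```

**Fig. 2** Pseudo-code for Balance

**Theorem 8** *For all $G$, $c$ and $B$,* Balance *runs in polynomial time and outputs a 2-balanced MST $T$. Moreover, $\deg_T\le B+\Delta+1$, where $\Delta$ is the minimum of $\max_v(\deg_{T'}(v)-B_v)$ over all MSTs $T'$.*

*Proof* The running time is polynomial because $|\Theta|\le n^2$. Since $\Delta\in\Theta$ and $\mathrm{ex}^*_{B+\Delta}=0$, the threshold $\theta^*$ exists and is at most $\Delta$.

By Lemma 5(a), the call for $\theta$ raises the degree of a node $v$ to at most $B_v+\theta+2$. All calls have $\theta<\theta^*$, so $\deg_T\le B+\theta^*+1$ holds throughout. This proves the last assertion. It also gives $\mathrm{ex}_{B+\theta+2}(T)=0$ for $\theta\ge\theta^*$.

For $\theta<\theta^*$, Lemmas 5(b) and 7 show that immediately after the call for $\theta$,

$$\mathrm{ex}_{B+\theta+2}(T)\le\mathrm{ex}_{B+\theta+1}(T_\theta)\le\mathrm{ex}^*_{B+\theta}.$$

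Later calls have smaller thresholds, so they do not increase the left side. Lemma 1 now applies with $\alpha=2$. □

### 5.2 Equal Costs

When all costs are equal, no second tree is needed. The procedure in the next proof is due to Fürer and Raghavachari [8]. We include it because we need a guarantee on the total excess.

**Lemma 9** *Suppose that all costs are equal. Given a spanning tree $T$ and $b\in\mathbb Z^V$, one can find in polynomial time a spanning tree $S$ with $\deg_S\le\max(\deg_T,b+1)$ and $\mathrm{ex}_{b+1}(S)\le\mathrm{ex}^*_b$.*

*Proof* Call a spanning tree *admissible* if its degrees are at most $\max(\deg_T,b+1)$. Start with $W=\{v:\deg_T(v)\ge b_v+1\}$, and call the components of $T-W$ *clusters*. For each $v\notin W$, we maintain an admissible tree $T_v$ in which $v$ has degree at most $b_v$, and which differs from $T$ only inside the cluster of $v$. Initially $T_v=T$.

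Suppose that an edge $uv$ of $G$ joins two clusters. The trees $T_u$ and $T_v$ each replace the spanning tree of one cluster by another, so we can make both changes together. Adding $uv$ then respects the degree limits and closes a cycle. Contracting the clusters shows that the edges of this cycle incident on $W$ are those of the $u$–$v$ path of $T$ incident on $W$. That path meets $W$.

For each $z\in W$ on the path, obtain $T_z$ by deleting a cycle edge at $z$. This tree is admissible, and $z$ has degree $\deg_T(z)-1$ in it. There are two cases.

- If some such $z$ has $\deg_T(z)\ge b_z+2$, replace $T$ by $T_z$ and restart. The vector $\max(\deg_T,b+1)$ falls in one coordinate and rises in none, so there are at most $2n$ restarts.
- Otherwise, remove all these nodes $z$ from $W$. The path and the old clusters of $u$ and $v$ now lie in one cluster, so the trees $T_z$ have the required properties.

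Eventually no edge joins two clusters. Then no spanning tree has more edges inside $V\setminus W$ than $T$ has. Every spanning tree $T'$ thus has at least as many edges incident on $W$ as $T$. This number is at least $\deg_T(W)-|W|$, because $T$ has at most $|W|$ edges inside $W$. Hence

$$\mathrm{ex}_b(T')\ge\deg_{T'}(W)-b(W)\ge\sum_{v\in W}(\deg_T(v)-b_v-1)=\mathrm{ex}_{b+1}(T).$$

The equality holds because $\deg_T\ge b+1$ on $W$ and $\deg_T\le b+1$ outside $W$. We output $S=T$. □

**Theorem 10** *If all costs are equal, a 1-balanced spanning tree can be found in polynomial time for every $B$.*

*Proof* Start from any spanning tree, and apply Lemma 9 with $b=B+\theta$ for each $\theta\in\Theta$ in decreasing order. The step for $\theta$ establishes $\mathrm{ex}_{B+\theta+1}(T)\le\mathrm{ex}^*_{B+\theta}$. Later steps raise degrees to at most $B+\theta$, so they preserve this inequality. Now apply Lemma 1. □

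### 5.3 Witnesses

For $W\subseteq V$, let $g(W)$ be the least number of edges incident on $W$ in any MST. Call $W$ an *edge-counting witness against $B$* if $g(W)>B(W)$. Such a set proves that no MST meets the upper bounds $B$. The witnesses of [8] and of [3, Lemma 3] work by bounding $g(W)$ from below.

For equal costs, the proof of Lemma 9 produces either such a witness or a tree with degrees at most $B+1$. This is the dichotomy of Win [20] and of Fürer and Raghavachari [8]. For arbitrary costs it is false (Theorem 16), so the argument of Sect. 5.2 cannot prove Theorem 6. One more unit repairs the dichotomy.

**Theorem 11** *If there is no edge-counting witness against $B\in\mathbb Z^V$, then some MST has degrees at most $B+2$.*

*Proof* We claim that some convex combination of MSTs has degrees at most $B+1$. Its cost is that of an MST, so Theorem 2 then gives the result.

If the claim fails, a separating hyperplane gives $\lambda\ge0$ such that $\lambda\cdot\deg_T>\lambda\cdot(B+1)$ for every MST $T$. Give each edge $uv$ the weight $\max(\lambda_u,\lambda_v)$, and let $T$ be a minimum-weight base of the MST matroid of $G$, chosen greedily.

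For $s\ge0$, let $W_s=\{v:\lambda_v>s\}$. The edges of weight above $s$ are exactly those incident on $W_s$. The greedy base has as few of them as any base, for all $s$ at once. Since $T$ has at most $|W_s|$ edges inside $W_s$,

$$\deg_T(W_s)\le g(W_s)+|W_s|\le B(W_s)+|W_s|.$$

Integrating over $s\ge0$ gives $\lambda\cdot\deg_T\le\lambda\cdot(B+1)$, a contradiction. □

## 6 Spanning Trees with Upper and Lower Bounds

We now turn to the second question. The trees in the next theorem need not be MSTs. Let $C_0$ be the cost of an MST of $G$.

**Theorem 12** *Let $A\le B$ be integer vectors. Given spanning trees $T$ and $T'$ with $\deg_T\le B$ and $\deg_{T'}\ge A$, one can find in polynomial time a spanning tree $S\subseteq T\cup T'$ such that*

$$A-1\le\deg_S\le B+1\qquad\text{and}\qquad c(S)-C_0\le(c(T)-C_0)+(c(T')-C_0).$$

*In particular, if $T$ and $T'$ are MSTs, then so is $S$.*

*Proof* Let $M$ be the graphic matroid on $D$. Consider the linear program that minimizes $c\cdot z$ over the base polytope of $M$ subject to $A\le q_z\le B$, where $q$ is extended affinely to fractional $z$.

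The load constraints are integer bounds on disjoint sets of arcs. If the program is feasible, its feasible region is therefore the intersection of the base polytope of $M$ with that of a generalized partition matroid. This intersection is integral [5], and weighted matroid intersection finds an optimal base $S$ in polynomial time [17]. By Lemma 3, $S$ has the required degrees.

It remains to show that the program is feasible with value at most $c(T)+c(T')-C_0$. Define

$$F(\lambda)=\min\{c(S)+\lambda\cdot q_S: S\text{ a base of }M\}.$$

By duality, the value of the program is

$$\sup_{\mu,\nu\ge0}\ \{F(\mu-\nu)-\mu\cdot B+\nu\cdot A\}, \tag{4}$$

and this supremum is infinite if the program is infeasible. Since $A\le B$, subtracting $\min(\mu,\nu)$ from both vectors does not lower the expression. We may thus assume that $\mu$ and $\nu$ have disjoint supports.

We use a standard supermodularity property (see [15] for the general theory). For arc weights $w$, let $\omega(w)$ be the minimum weight of a base. If $K$ is a lower bound on all weights, the greedy algorithm gives

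$$\omega(w)=K(n-1)+\int_K^\infty\big(n-1-\mathrm{rank}\{e:w_e\le t\}\big)\,dt .$$

Submodularity of the rank function then implies

$$\omega(w)+\omega(w')\le\omega(\max(w,w'))+\omega(\min(w,w')).$$

Take $w'=c$, and take $w_e=c_e+\mu_v-\nu_v$ for each arc $e$ with tail $v$. The maximum is $c_e+\mu_v$ and the minimum is $c_e-\nu_v$. The remaining term $\sum_{v\ne r}\lambda_v$ in $F(\lambda)$ is linear, so

$$F(\mu-\nu)+F(0)\le F(\mu)+F(-\nu).$$

By Lemma 3 and the hypotheses, $F(\mu)\le c(T)+\mu\cdot B$ and $F(-\nu)\le c(T')-\nu\cdot A$. Also $F(0)\ge C_0$. Hence (4) is at most $c(T)+c(T')-C_0$. □

The same tools treat all thresholds on both sides of the targets. We do not know whether the constant in this last result is best possible.

**Theorem 13** *For all $G$, $c$ and $B$, there is a 2-balanced MST $S$ that also satisfies*

$$\mathrm{top}_k(B-\deg_S)\le\mathrm{top}_k(B-\deg_{T'})+2k$$

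*for every MST $T'$ and every $k$.*

*Proof* We first derive the mirror image of Lemma 5. Let $T$ and $T'$ be MSTs, and let $a\in\mathbb Z^V$. The two trees are complementary in $D$, so both are bases of the dual of the MST matroid on $D$. In this dual, run Deflate$(T',T,b)$ with $b=\deg_T+\deg_{T'}-a$. The complement $U$ of the output is an MST, and the conclusions of Lemma 5 become

$$\deg_U\ge\min(\deg_T,a-1),\qquad\sum_v(a_v-1-\deg_U(v))^+\le\sum_v(a_v-\deg_{T'}(v))^+ .$$

Let $T^-$ be an MST that minimizes $\sum_v(2n)^{B_v-\deg(v)}$. The proofs of Lemma 1 and Theorem 6 now apply with $B-\deg$ in place of $\deg-B$ and with $a=B-\theta$. They give $\mathrm{top}_k(B-\deg_{T^-})\le\mathrm{top}_k(B-\deg_{T'})+k$ for all $T'$ and $k$.

Let $T^+$ be a 1-balanced MST, and form $D$ from $T^+$ and $T^-$. Choose a base $S$ of the MST matroid on $D$ that minimizes $\sum_v(q_S(v)-B_v)^2$. For any integer $\theta$, a shortest augmenting path for $b=B+\theta$ would lower this sum. Thus $S$ minimizes $\Psi_{B+\theta}$ for every integer $\theta$, by Lemma 4. From (1) we get, for all $k$,

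$$\mathrm{top}_k(q_S-B)\le\mathrm{top}_k(\deg_{T^+}-B)\quad\text{and}\quad\mathrm{top}_k(q_S-B)\le\mathrm{top}_k(\deg_{T^-}-B).$$

The vectors $q_S$ and $\deg_{T^-}$ both sum to $2n-2$. The second inequality, applied to $n-k$, therefore gives $\mathrm{top}_k(B-q_S)\le\mathrm{top}_k(B-\deg_{T^-})$. By Lemma 3, replacing $q_S$ by $\deg_S$ adds at most $k$ to each of these bounds. □

## Appendix: Tightness of the Bounds

Let $G_N$ consist of a path $w_1\dots w_N$, a node $h$, nodes $x_1,\dots,x_N$ with $x_i$ adjacent to $w_i$ and $h$, and one pendant leaf at each $w_i$. We use two spanning trees, both of which contain the pendant edges and all edges $w_ix_i$. The tree $P$ also contains the path and the edge $hx_1$. The tree $Q$ instead contains all edges $hx_i$.

**Theorem 14** *For every $\alpha<1$, there is a graph with equal costs that has no $\alpha$-balanced spanning tree for $B=0$.*

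*Proof* Suppose that $T$ is $\alpha$-balanced in $G_N$, where $N\ge2$. The tree $P$ has maximum degree at most 4, and so $T$ does too.

Let $j$ be the number of nodes $x_i$ with both of their edges in $T$. Then $j\le\deg_T(h)\le4$. Apart from its $N$ pendant edges, $T$ has $2N$ edges. Of these, $N+j$ are incident on the nodes $x_i$, so $N-j$ lie on the path. The total degree of $h,w_1,\dots,w_N$ is therefore

$$N+(N+j)+2(N-j)\ge4N-4.$$

On the other hand, $\mathrm{top}_{N+1}(\deg_Q)=3N$. Hence $N-4\le\alpha(N+1)$, which fails for large $N$. □

**Theorem 15** *Theorem 12 becomes false if either the lower bounds or the upper bounds must be met exactly, even if any fixed additive error is allowed on the other side.*

*Proof* In $G_N$, give the edges $w_ix_i$ cost 1 and all other edges cost 2. Then $P$ and $Q$ are MSTs, so with $T=P$ and $T'=Q$ the cost bound forces $S$ to be an MST. In any MST, $x_i$ has degree 2 if $hx_i$ is used and degree 1 otherwise. Bounds not specified below are $A_v=0$ and $B_v=n$.

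First let $B_h=1$ and $A_{x_i}=2$ for all $i$. Then $P$ meets $B$ and $Q$ meets $A$. Any MST that meets $A$ gives $h$ degree $N$.

Next let $A_h=N$ and $B_{x_i}=1$ for $i\ge2$. Again $P$ meets $B$ and $Q$ meets $A$. Any MST that meets $B$ gives $h$ degree 1. □

**Theorem 16** *There is a weighted graph in which $g(W)\le4|W|$ for every node set $W$, but every MST has a node of degree at least 6.*

*Proof* Take a node $h$ and nodes $x_{ij},y_{ij}$ for $i,j\in\{1,2\}$. The edges $hx_{ij}$ and $y_{i1}y_{i2}$ have cost 1, and the edges $x_{ij}y_{ij}$ have cost 2. For each pair $i,j$, add two *connectors*: a node $p_{ij}$ joined to $h$ and $x_{ij}$, and a node $s_{ij}$ joined to $x_{ij}$ and $y_{ij}$. The edges at connectors have cost 3.

An MST consists of all edges of cost 1, one edge of cost 2 for each $i$, and one edge at each connector. These choices are independent. Let $B_h=4$ and $B_{x_{ij}}=2$, and let $B$ equal 1 elsewhere.

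We first check that $g(W)\le B(W)$ for all $W$. A connector is a leaf of every MST, so adding it to $W$ raises $g$ by at most one. We may therefore assume that $W$ contains no connector. Then $g(W)$ counts the edges of cost 1 that meet $W$, together with the choices in which both options meet $W$.

The edge $hx_{ij}$ and the choice at $p_{ij}$ together contribute $|W\cap\{h,x_{ij}\}|$. These contributions use the four units of $h$ and one unit of each $x_{ij}$.

For the remaining contributions, fix $i$. Suppose that $W$ meets $t$ of the two pairs $\{x_{ij},y_{ij}\}$ and contains $t'$ of them. The choices at $s_{i1}$ and $s_{i2}$ contribute $t'$. The edge $y_{i1}y_{i2}$ contributes only if $t\ge1$, and the choice of cost 2 contributes only if $t=2$. The total is at most $t+t'$, which is the number of nodes of the two pairs that lie in $W$. Each of these nodes has one unit left, so $g(W)\le B(W)$.

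Now suppose that an MST has degrees at most $B+1$. Fix $i$, and let $x_{ij}y_{ij}$ be the edge of cost 2 that it uses. Then $y_{ij}$ already has two edges, so $s_{ij}$ is attached to $x_{ij}$. Now $x_{ij}$ has three edges, so $p_{ij}$ is attached to $h$. This happens for both values of $i$, and so $h$ has degree at least $6>B_h+1$, a contradiction.

Finally, attach $4-B_v$ pendant leaves to each node $v$. In the resulting graph $g(W)\le4|W|$ for all $W$, and every MST has a node of degree at least 6. □
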